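\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\providecommand{\ams}[1]{\textbf{AMS Classification:} #1}

\begin{document}

\title{The Contact Cone Theorem:\\ Resilience of Linear Systems with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    We determine when a linear system with bounded inputs can be brought to rest in finite time while an adversary drives some of its actuators.
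    The known criterion cancels the adversary at every instant and applies the conditions of Kalman and Brammer to the remaining control.
    We show that this criterion is not necessary, and we obtain a necessary and sufficient one for all compact convex semialgebraic input sets. It concerns the cones generated by the normals at which the two input sets touch, and for symmetric sets it is a rank test with $n$ steps.
    For symmetric sets we also prove that the Maximax Minimax Quotient gives the worst slowdown of every stabilizable system up to a factor of order $n^2$, whatever the drift, and that this order is optimal.
    Finally, we find the exact amount of control needed to confine the state to a fixed bounded set.
\end{abstract}

\ams{49N75; 93B05; 49K35}

\section{Introduction}

The controllability of linear systems with bounded inputs has been understood since Brammer \cite{brammer} completed Kalman's rank condition with a condition on real eigenvectors. The version of this problem with two players goes back to Pontryagin \cite{pontryagin}. A controller chooses $y$ and an adversary chooses $w$ in
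\begin{equation}\label{eq:system}
    \dot x(t) = Ax(t) + y(t) + w(t), \qquad y(t) \in Y, \quad w(t) \in X, \quad x(0) = x_0 \in \R^n,
\end{equation}
and the controller wants to reach the origin. The winning states can be described by alternating integrals \cite{pontryagin}, by stable bridges \cite{krasovskii} or by the Isaacs equation \cite{soravia}. Each of these descriptions requires solving the game. Our interest is in a counterpart of Brammer's theorem, stated directly in terms of $A$, $X$ and $Y$.

This question is the basis of the resilience theory of Bouvier and Ornik, where $w$ is produced by actuators over which control authority has been lost. For $A = 0$ the controller wins exactly when $-X$ lies in the interior of $Y$, and the resulting slowdown is their Maximax Minimax Quotient \cite{maximax, integrators}. For general $A$ they consider the set $Z := \{z : z - X \subset Y\}$ of controls that remain after canceling $w$. Theorem~4 of \cite{automatica} states, for inputs in symmetric boxes, that the controller wins if and only if the system $\dot x \in Ax + Z$ satisfies Brammer's conditions. These conditions are indeed sufficient. Their necessity was derived from H\'ajek's duality theorem \cite{hajek}, which only covers controllers without memory and a capture time fixed in advance. For the causal controllers defined in \cite{automatica} necessity fails, and we give a counterexample with three states and one lost actuator. With curved input sets the controller can even win when $Z = \{0\}$.

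Our main result, the Contact Cone Theorem, is the correct criterion. Apart from two evident requirements, the only obstruction is a convex cone that is generated by common normals of $-X$ and $Y$ and is invariant under the adjoint flow. The theorem covers all polytopes and ellipsoids, needs no symmetry, and reduces to Brammer's criterion when $X = \{0\}$. We know of no earlier necessary and sufficient condition of this kind for causal controllers.

We then answer two further questions. The first is how much slower the malfunctioning system is. The bounds of \cite{automatica} require a Hurwitz matrix $A$ and a full-dimensional $Z$, and they depend on a pair of Lyapunov matrices. For symmetric sets we give bounds that do not depend on $A$ at all. When the slowdown is unbounded, we find the exact order of the reach time near the origin for symmetric polytopes. The second question is what survives when $-X \not\subset Y$. Keeping the state bounded under saturated control has been studied for particular classes, such as chains of integrators \cite{wang}. We give the exact threshold for every $A$.

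Section~\ref{sec:prelim} introduces strategies and contact cones.
The Contact Cone Theorem is stated and proved in Section~\ref{sec:main}, using lemmas collected in Section~\ref{sec:lemmas}.
Section~\ref{sec:times} compares reach times, and Section~\ref{sec:average} treats adversaries that cannot be canceled.
Examples are given in Section~\ref{sec:example}.

\emph{Notation:}
We write $\Sph$ for the unit sphere of $\R^n$, $B_\varepsilon$ for the closed ball of radius $\varepsilon$ about the origin, $S^\circ$ for the interior of a set $S$, and $h_S(p) := \sup_{s \in S} \ip{p}{s}$ for its support function.
The set $\cone S$ consists of the finite nonnegative combinations of elements of $S$, with no closure taken. A convex cone is \emph{pointed} if it contains no line, and $S$ is \emph{symmetric} if $S = -S$.
A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities.
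We write $\operatorname{Re} \lambda(A) \leq 0$ if all eigenvalues of $A$ have nonpositive real part, and $a \asymp b$ if $a/b$ lies between two positive constants.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ and $Y$ are nonempty compact convex subsets of $\R^n$, and all inputs are measurable.

\begin{definition}
    A \emph{strategy} assigns a control $y : \R^+ \to Y$ to every input $w : \R^+ \to X$, in such a way that inputs equal almost everywhere on an interval $[0,t]$ receive controls equal almost everywhere on $[0,t]$.
    System \eqref{eq:system} is \emph{resiliently stabilizable} if for every $x_0$ there is a strategy under which, for every $w$, we have $x(t) = 0$ for all large $t$.
\end{definition}

The controller may thus use the past and present of $w$, but not its future. Let $W(T)$ be the set of states $x_0$ from which some strategy ensures $x(T) = 0$ for every $w$, and let $W := \bigcup_{T > 0} W(T)$.

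\begin{proposition}\label{prop:W}
    Assume that $-X \subset Y$, and let $T, T' > 0$. Then,
    \begin{enumerate}[(i)]
        \item $W(T)$ is convex and contains $0$,
        \item if a strategy ensures $x(T) \in W(T')$, then $x_0 \in W(T+T')$, and if a strategy ensures $x(T) = 0$, then it ensures $x(t) \in W(T-t)$ for $0 \leq t < T$,
        \item $W(T) + e^{-AT} W(T') \subset W(T+T')$, so that $W(T)$ increases with $T$,
        \item and if $0 \in W^\circ$ and $\operatorname{Re} \lambda(A) \leq 0$, then $W = \R^n$.
    \end{enumerate}
\end{proposition}
\begin{proof}
    (i) Convex combinations of strategies are strategies, and $y = -w$ holds the state at $0$.

    (ii) For the first claim, continue at time $T$ with a winning strategy for the state $x(T)$. For the second, fix $w$ on $[0,t]$. What remains of the strategy is a strategy that wins from $x(t)$ in time $T - t$.

    (iii) A winning strategy for $a \in W(T)$ steers $a + e^{-AT} b$ to $b$ in time $T$. Now apply (ii).

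    (iv) Some $W(T)$ contains the vertices of a simplex surrounding $0$, hence a ball $B_\varepsilon$. By (iii), $W$ contains the convex set
    \begin{equation}\label{eq:exhaust}
        \bigcup_{m \geq 1}\ \sum_{k=0}^{m-1} e^{-AkT} B_\varepsilon .
    \end{equation}
    Its support function is $\varepsilon \sum_{k \geq 0} \|e^{-A^\top kT} p\|$. By the Jordan form, the terms of this series do not tend to $0$ when $p \neq 0$. So the set \eqref{eq:exhaust} lies in no half-space, and it equals $\R^n$.
\end{proof}

The advantage of the controller in a direction $p$ is measured by the \emph{margin}
\begin{equation*}
    H(p) := \min_{w \in X}\ \max_{y \in Y}\ \ip{p}{y + w} = h_Y(p) - h_{-X}(p).
\end{equation*}
It is continuous and positively homogeneous, and $H \geq 0$ if and only if $-X \subset Y$. We say that the adversary \emph{opposes} $p$ when it plays a point $w \in X$ minimizing $\ip{p}{w}$. Then $\ip{p}{y+w} \leq H(p)$ for every $y \in Y$.

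\begin{definition}
    Let $-X \subset Y$. The \emph{contact normals} are the elements of $K := \{ p \in \R^n : H(p) = 0\}$. A \emph{contact cone} is a closed convex cone $C \neq \{0\}$ such that $C = \cone(K \cap C)$. It is \emph{invariant} if $e^{-A^\top t} C \subset C$ for all $t \geq 0$.
\end{definition}

The nonzero contact normals are the outer normals of the half-spaces that support both $-X$ and $Y$. The set $K$ is a closed cone, and in general it is not convex. For polytopes it is the union of the normal cones of $Y$ at the vertices of $-X$, so it is a finite union of polyhedral cones.

\section{The Contact Cone Theorem}\label{sec:main}

\begin{theorem}[Contact Cone Theorem]\label{thm:main}
    Let $X$ and $Y$ be semialgebraic. System \eqref{eq:system} is resiliently stabilizable if and only if
    \begin{enumerate}[(a)]
        \item $-X \subset Y$,
        \item $\operatorname{Re} \lambda(A) \leq 0$,
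        \item and no contact cone is invariant.
    \end{enumerate}
    In that case $W = \R^n$, so the origin can be reached at a time that does not depend on $w$.
\end{theorem}
\begin{proof}
    Assume that the system is resiliently stabilizable. Holding the state at $0$ against a constant input $w$ requires $-w \in Y$, which gives (a).
    If $A^\top q = \lambda q$ with $q \in \mathbb{C}^n \setminus \{0\}$ and $\operatorname{Re}\lambda > 0$, then $\zeta := q^\top x$ satisfies $\dot \zeta = \lambda \zeta + O(1)$. So $|\zeta|$ increases forever if it is large initially, whatever the inputs. This gives (b).
    If an invariant contact cone exists, Lemmas~\ref{lemma:evasion} and \ref{lemma:obstruction} provide a state from which the adversary avoids the origin forever. This gives (c).

    Conversely, assume (a), (b) and (c). By (c), no invariant contact cone is a subspace. From this, Lemma~\ref{lemma:ellipsoid} constructs ellipsoids that can contract at any prescribed rate, and Lemma~\ref{lemma:tube} traps the state inside them. Lemma~\ref{lemma:interior} chains infinitely many of these ellipsoids within a finite time, and deduces that $W^\circ \neq \emptyset$.

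    Now consider the dual cone $W^* := \{p : \ip{p}{x} \geq 0 \text{ for all } x \in W\}$. Since $W^\circ \neq \emptyset$, Lemma~\ref{lemma:dual} shows that $W^*$ is either $\{0\}$ or an invariant contact cone. By (c) it is $\{0\}$. The convex set $W$ thus has no supporting hyperplane at $0$, so $0 \in W^\circ$. Proposition~\ref{prop:W} (iv) gives $W = \R^n$, and once the origin is reached the control $y = -w$ holds the state there.
\end{proof}

When $X = \{0\}$, the cone $K$ is the polar cone of $Y$ and is convex. An invariant subspace inside $K$ is then a failure of Kalman's rank condition. A pointed invariant cone contains a real eigenvector of $A^\top$, whose ray is itself an invariant contact cone. We recover the two conditions of Brammer \cite{brammer}. When $A = 0$ every ray is invariant, and we recover the hypothesis $-X \subset Y^\circ$ of \cite{maximax}.

For symmetric sets, condition (c) is decided by the decreasing sequence of subspaces
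\begin{equation}\label{eq:flag}
    V_0 := \R^n, \qquad V_{k+1} := \spn \big\{ p \in K \cap V_k : A^\top p \in V_k \big\}.
\end{equation}

\begin{corollary}\label{cor:symmetric}
    If $X$ and $Y$ are symmetric and semialgebraic, the following are equivalent:
    \begin{enumerate}[(i)]
        \item from every $x_0$ some strategy reaches the origin, at a time that may depend on $w$,
        \item system \eqref{eq:system} is resiliently stabilizable,
        \item $X \subset Y$, $\operatorname{Re} \lambda(A) \leq 0$ and $V_n = \{0\}$.
    \end{enumerate}
\end{corollary}
\begin{proof}
    Assume first that $X \subset Y$. The sequence \eqref{eq:flag} is constant as soon as two consecutive terms agree, so $V_{n+1} = V_n$. Hence $V_n$ is $A^\top$-invariant and spanned by contact normals. By induction, every subspace with these two properties lies in every $V_k$. The span of an invariant contact cone is such a subspace. Conversely, since $K = -K$, a nonzero $V_n$ is an invariant contact cone. So (c) is equivalent to $V_n = \{0\}$, and Theorem~\ref{thm:main} shows that (ii) is equivalent to (iii).

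    Clearly (ii) implies (i). The proofs of (b) and (c) above used only (i) and (a), so it remains to deduce (a) from (i). Suppose that $H(p) = H(-p) < 0$ for some $p$, and let $x_0 \neq 0$. Fix a small $h > 0$. At each time $kh$ the adversary picks $q \in \{p, -p\}$ with $\ip{q}{x(kh)} \leq 0$ and opposes $q$ until time $kh + h$. If $x(t) = 0$ for some $t \in (kh, kh+h]$, then $\|x\| = O(h)$ on $[kh, t]$. On this interval the derivative of $\ip{q}{x}$ is at most $H(p) + O(h) < 0$. So $\ip{q}{x(t)} < 0$, which is a contradiction.
\end{proof}

Property (i) is the definition of resilient stabilizability in \cite{automatica}. For polytopes each step of \eqref{eq:flag} computes spans of polyhedral cones, which is done by linear programming. For symmetric polytopes with $X \subset Y$ one also has $\spn Z = K^\perp$. The test of \cite{automatica} therefore excludes every nonzero $A^\top$-invariant subspace \emph{contained in the span} of the contact normals, while only those \emph{spanned by} contact normals are obstructions.

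\section{Supporting Lemmata}\label{sec:lemmas}

The first two lemmas serve the adversary, and the other four serve the controller.

\begin{lemma}\label{lemma:evasion}
    Let $S \subset \R^n$ be compact and nonempty, with $H \leq \eta$ on $S$ for some $\eta \geq 0$. Let $N(x) := \max_{p \in S} \ip{p}{-x}$, and assume that there are $c, h_0 > 0$ such that
    \begin{equation}\label{eq:slow}
        N(e^{Ah} x) \geq (1 - ch) N(x) \qquad \text{whenever } N(x) > 0 \text{ and } 0 < h \leq h_0.
    \end{equation}
    If $\mu := e^{-c} N(x_0) - \eta > 0$, then against any strategy some input $w$ keeps $N(x(t)) \geq \mu/2$ on $[0,1]$.
\end{lemma}
\begin{proof}
    Let $h = 1/m$ with $m$ a large integer, and write $x_k := x(kh)$. At time $kh$ the adversary picks $p \in S$ attaining $N(e^{Ah} x_k)$ and opposes $p$ until time $kh + h$. This defines $w$ inductively, because the strategy does not anticipate. We have
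    \begin{equation*}
        x_{k+1} = e^{Ah} x_k + \int_{kh}^{kh+h} (y + w)\, dt + O(h^2),
    \end{equation*}
    with a constant depending only on $A$, $X$ and $Y$. So $N(x_{k+1}) \geq (1-ch) N(x_k) - \eta h - O(h^2)$ as long as $N(x_k) > 0$. For large $m$, induction gives
    \begin{equation*}
        N(x_k) \geq (1 - ch)^m N(x_0) - \eta - O(h) \geq 3\mu/4, \qquad 0 \leq k \leq m.
    \end{equation*}
    All trajectories from $x_0$ share a Lipschitz constant on $[0,1]$, which handles the intermediate times.
\end{proof}

\begin{lemma}\label{lemma:obstruction}
    If $-X \subset Y$ and $C$ is an invariant contact cone, there is a state $x_0$ from which, against any strategy, some input $w$ keeps $x(t) \neq 0$ for all $t \geq 0$.
\end{lemma}
\begin{proof}
    It suffices to find a nonempty compact set $S \subset K \setminus \{0\}$ satisfying \eqref{eq:slow}. We can then take $x_0 \in -S$ and apply Lemma~\ref{lemma:evasion} with $\eta = 0$ on successive unit intervals.

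    Suppose that $V := C \cap (-C)$ is nonzero. It is an $A^\top$-invariant subspace. If a sum of elements of $C$ lies in $V$, then so does each term, and hence $V = \cone(K \cap V)$. Let $S := K \cap V \cap \Sph$ and let $\Pi$ be the orthogonal projection onto $V$. We have $N = N \circ \Pi$ and $N > 0$ on $V \setminus \{0\}$, so $N(x) \asymp \|\Pi x\|$. Since $V^\perp$ is $A$-invariant,
    \begin{equation*}
        N(e^{Ah} x) \geq N(x) - \|\Pi (e^{Ah} - I) \Pi x\|,
    \end{equation*}
    and \eqref{eq:slow} follows.

    Otherwise $C$ is closed and pointed, so there is a vector $\ell$ with $\ip{q}{\ell} \geq \|q\|$ on $C$. Let $S := \{p \in K \cap C : \ip{p}{\ell} = 1\}$. Since $C = \cone S$, we have $\ip{q}{-\xi} \leq \ip{q}{\ell} N(\xi)$ for all $q \in C$ and $\xi \in \R^n$. Let $p \in S$ attain $N(x) > 0$, and let $q := e^{-A^\top h} p \in C$. Then
    \begin{equation*}
        N(x) = \ip{q}{-e^{Ah} x} \leq \ip{q}{\ell}\, N(e^{Ah} x).
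    \end{equation*}
    As $0 < \ip{q}{\ell} \leq 1 + O(h)$, we again obtain \eqref{eq:slow}.
\end{proof}

The controller will use moving ellipsoids, as in \cite{kurzhanski}, and shrink them to a point in finite time, as in \cite{korobov}. The new difficulty is that it has no advantage along contact normals, so in these directions the contraction must come from the drift and from the motion of the center. For $M > 0$, a positive definite matrix $Q$ and a vector $z$, let
\begin{equation}\label{eq:g}
    g(p) := \ip{p}{(A + MI) Q p} + \ip{p}{z} \sqrt{\ip{p}{Qp}}.
\end{equation}

\begin{lemma}\label{lemma:ellipsoid}
    Let $\Gamma \subset \Sph$ be compact. Assume that no nonzero $A^\top$-invariant subspace has the form $\cone \Gamma'$ with $\Gamma' \subset \Gamma$. Then for every $M > 0$ there are $Q \succ 0$ and $z$ such that $g < 0$ on $\Gamma$. If $\Gamma$ is symmetric, we can take $z = 0$.
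\end{lemma}
\begin{proof}
    We use induction on the dimension of $U := \spn \Gamma$. There is nothing to prove if $\Gamma$ is empty. Otherwise we distinguish two cases.

    If $\cone \Gamma \neq U$, there is a nonzero $v \in U$ with $\ip{p}{v} \geq 0$ on $\Gamma$. The set $\Gamma_1 := \Gamma \cap v^\perp$ has a smaller span, so some pair $(Q, z)$ makes $g < 0$ on $\Gamma_1$. Replacing $z$ by $z - Rv$ changes $g$ into $g - R\psi$, where $\psi(p) := \ip{p}{v} \sqrt{\ip{p}{Qp}}$.

    If $\cone \Gamma = U$, then $U$ is not $A^\top$-invariant, and we use a form of backstepping \cite{krstic}. Let $\Pi$ be the orthogonal projection onto $U$ and let $F := (I - \Pi) A^\top \Pi \neq 0$. The set $\Gamma_1 := \Gamma \cap \ker F$ has a smaller span, so some pair $(Q,z)$ makes $g < 0$ on $\Gamma_1$. Replace $Q$ by
    \begin{equation*}
        Q' := Q - R (F + F^\top) + R' (I - \Pi).
    \end{equation*}
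    For $p \in U$ we have $Q'p = Qp - RFp$, $\ip{p}{Fp} = 0$ and $\ip{A^\top p}{Fp} = \|Fp\|^2$. So the quadratic forms of $Q$ and $Q'$ agree on $U$, and for any $R$ the Schur complement shows that $Q' \succ 0$ once $R'$ is large. On $\Gamma$ the function $g$ becomes $g - R\psi$, where $\psi(p) := \|Fp\|^2$.

    In both cases $\psi$ is continuous and nonnegative on $\Gamma$, and it vanishes only on $\Gamma_1$. It is therefore bounded away from $0$ on the compact set $\{p \in \Gamma : g(p) \geq 0\}$, and $g - R\psi < 0$ on $\Gamma$ for large $R$. Finally, if $\Gamma$ is symmetric, averaging $g(p)$ and $g(-p)$ removes $z$.
\end{proof}

In the next lemma we write $\|\xi\|_Q := \ip{\xi}{Q^{-1} \xi}^{1/2}$. The feedback is the extremal aiming rule of \cite{krasovskii}.

\begin{lemma}\label{lemma:tube}
    Let $\varepsilon > 0$ be such that $g(p) < H(p)$ whenever $0 < \ip{p}{Qp} \leq \varepsilon^2$. Let $\rho(t) := \varepsilon e^{-Mt}$ and let $\bar x$ solve $\dot{\bar x} = A \bar x + \rho z$. If $\|\bar x(0) - x_0\|_Q < \varepsilon$, some strategy ensures $\|\bar x(t) - x(t)\|_Q < \rho(t)$ for all $t \geq 0$.
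\end{lemma}
\begin{proof}
    Let $\xi := \bar x - x$ and $p := Q^{-1} \xi$. The controller takes $y$ in the set $\partial h_Y(p)$ of maximizers of $\ip{p}{\cdot}$ on $Y$, so that
    \begin{equation*}
        \dot \xi \in A\xi + \rho z - w - \partial h_Y(Q^{-1} \xi).
    \end{equation*}
    The map $\partial h_Y$ is bounded and upper semicontinuous with compact convex values, so this inclusion has a global solution for each $w$ \cite[Section 7]{filippov}. The map is also monotone. Hence any two solutions satisfy $\frac{d}{dt} \|\xi_1 - \xi_2\|_Q^2 \leq c \|\xi_1 - \xi_2\|_Q^2$ for a constant $c$, and the solution is unique. The control $y = A\xi + \rho z - w - \dot \xi$ is therefore a strategy.

    Since $\ip{p}{y + w} \geq H(p)$, we have almost everywhere
    \begin{equation*}
        \frac12 \frac{d}{dt} \big( \|\xi\|_Q^2 - \rho^2 \big) \leq \ip{p}{AQp} + \rho \ip{p}{z} + M \rho^2 - H(p).
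    \end{equation*}
    The right side is continuous in $t$. If $\|\xi\|_Q^2 = \ip{p}{Qp}$ first reached $\rho^2$ at a time $t_1$, the right side would equal $g(p) - H(p) < 0$ at $t_1$. The negative function $\|\xi\|_Q^2 - \rho^2$ would then be decreasing just before $t_1$, so it could not vanish at $t_1$.
\end{proof}

\begin{lemma}\label{lemma:interior}
    Let $X$ and $Y$ be semialgebraic with $-X \subset Y$. If no invariant contact cone is a subspace, then $W(T)^\circ \neq \emptyset$ for every $T > 0$.
\end{lemma}
\begin{proof}
    Call $\varepsilon \in (0,1]$ \emph{admissible} for $M$ if there are $Q$ and $z$ such that
    \begin{equation}\label{eq:admissible}
        \varepsilon^2 I \preceq Q \preceq I, \qquad \varepsilon \|z\| \leq 1, \qquad g(p) < H(p) \ \text{ whenever } \ 0 < \ip{p}{Qp} \leq \varepsilon^2.
    \end{equation}
    Decreasing $\varepsilon$ preserves admissibility. To see that admissible values exist, apply Lemma~\ref{lemma:ellipsoid} to $\Gamma = K \cap \Sph$. Replacing $(Q, z)$ by $(sQ, \sqrt{s}\, z)$ multiplies $g$ by $s$, so we may assume $Q \preceq I$. We have $H \geq 0$, and $H$ is bounded away from $0$ on the compact set $\{p \in \Sph : g(p) \geq 0\}$. As $g$ is homogeneous of degree two and $H$ of degree one, $g(p) < H(p)$ for all small $p \neq 0$.

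    By the Tarski--Seidenberg theorem, the supremum of the admissible values is a positive semialgebraic function of $M$. Its reciprocal is then bounded by a power of $M$ for large $M$ \cite[Section 2.6]{bochnak}. So there are $a > 0$ and $k_0$ such that $\varepsilon_k := 2^{-ak}$ is admissible for $M_k := 2^k$ whenever $k \geq k_0$. Let $(Q_k, z_k)$ be a corresponding pair, and set
    \begin{equation*}
        \tau_k := 2a (k+1)\, 2^{-k} \ln 2, \qquad \text{so that} \qquad e^{-M_k \tau_k} = \varepsilon_{k+1}^2.
    \end{equation*}
    Increase $k_0$ until $T' := \sum_{k \geq k_0} \tau_k \leq T$. Split $[0, T')$ into consecutive intervals $[t_k, t_{k+1})$ of lengths $\tau_k$, $k \geq k_0$. Let $\bar x$ be the solution of
    \begin{equation*}
        \dot{\bar x} = A \bar x + \varepsilon_k e^{-M_k (t - t_k)} z_k \quad \text{on } [t_k, t_{k+1}), \qquad \bar x(T') = 0.
    \end{equation*}
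    It exists because the forcing term has norm at most $1$, and it does not depend on $w$.

    By \eqref{eq:admissible} we have $\|\xi\| \leq \|\xi\|_{Q_k} \leq \|\xi\| / \varepsilon_k$. Thus, if $\|\bar x(t_k) - x(t_k)\| < \varepsilon_k^2$, Lemma~\ref{lemma:tube} applies on $[t_k, t_{k+1}]$ and yields $\|\bar x(t_{k+1}) - x(t_{k+1})\| < \varepsilon_{k+1}^2$. Starting from any $x_0$ with $\|\bar x(0) - x_0\| < \varepsilon_{k_0}^2$, we concatenate these strategies and obtain $x(T') = \bar x(T') = 0$. So $W(T')$ contains a ball, and so does $W(T)$.
\end{proof}

\begin{lemma}\label{lemma:dual}
    If $-X \subset Y$ and $W^\circ \neq \emptyset$, then $W^*$ is either $\{0\}$ or an invariant contact cone.
\end{lemma}
\begin{proof}
    The cone $W^*$ is closed and convex. Proposition~\ref{prop:W} (iii) gives $e^{-At} W \subset W$, so $e^{-A^\top t} W^* \subset W^*$ for $t \geq 0$. It remains to prove that $W^*$ equals $C := \cone(K \cap W^*)$.

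    Fix $\ell \in W^\circ$, so that $\ip{p}{\ell} > 0$ on $W^* \setminus \{0\}$. The cone $C$ is generated by a compact subset of the hyperplane $\ip{\cdot}{\ell} = 1$, so it is closed. Suppose that there is $p_0 \in W^* \setminus C$. We separate $p_0$ from $C$ and add a small multiple of $\ell$ to the separating vector. This gives $v$ such that $\ip{p_0}{v} < 0$ and $\ip{p}{v} > 0$ on $C \setminus \{0\}$. The compact set $\{p \in W^* \cap \Sph : \ip{p}{v} \leq 0\}$ contains no contact normal, so $H$ is bounded away from $0$ on it. After shrinking $v$ we therefore have
    \begin{equation}\label{eq:push}
        H(p) + \ip{p}{v} > 0 \qquad \text{for all } p \in W^* \setminus \{0\}.
    \end{equation}

    Let $D := \cone W$. For every $w \in X$, the set $v + w + Y$ meets $D^\circ$. Otherwise a separating hyperplane would give a nonzero $p \in W^*$ with $\ip{p}{v + w} + h_Y(p) \leq 0$, contradicting \eqref{eq:push}. A point $y \in Y$ that works for $w$ also works on a closed neighborhood of $w$. By compactness of $X$, there is a Borel map $y : X \to Y$ with finitely many values such that all the points $v + w + y(w)$ lie in a compact convex set $G \subset D^\circ$.

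    Choose a polytope $G' \subset D$ containing $G$ in its interior. Each vertex of $G'$ has a positive multiple in $W$. By Proposition~\ref{prop:W} (i) and (iii), there is $T$ such that $tG' \subset W(T)$ for all small $t > 0$. Now start from $x_0 = tv$ and play $y(w(s))$ for $s \in [0,t]$. Uniformly in $w$,
    \begin{equation*}
        x(t) = \int_0^t \big( v + w(s) + y(w(s)) \big)\, ds + O(t^2) \in tG' \subset W(T)
    \end{equation*}
    when $t$ is small. Proposition~\ref{prop:W} (ii) gives $tv \in W$, which contradicts $\ip{p_0}{v} < 0$.
\end{proof}

This completes the proof of the Contact Cone Theorem. Semialgebraicity was used only in Lemma~\ref{lemma:interior}, and Section~\ref{sec:example} shows that it cannot be dropped.

\section{Comparison of Reach Times}\label{sec:times}

In this section $X$ and $Y$ are symmetric, with $X \subset Y \neq \{0\}$. The nominal time $T_N^*(x_0)$ is the least time to reach the origin when the controller chooses both $y$ and $w$. Following \cite{automatica}, the malfunctioning time $T_M^*(x_0)$ is the supremum over $w$ of the least time to reach the origin when $w$ is known in advance. We add the causal time $T_C^*(x_0) := \inf \{T : x_0 \in W(T)\}$, so that $T_N^* \leq T_M^* \leq T_C^*$. The quantitative resilience of \cite{automatica} is the reciprocal of $\sup T_M^*/T_N^*$. Let
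\begin{equation*}
    r := \inf \{ \kappa > 0 : X + Y \subset \kappa Z \} \in [1, +\infty].
\end{equation*}
The numerator and denominator of the Maximax Minimax Quotient $r_{X,Y}(d)$ of \cite{maximax} are the radial functions of $X + Y$ and of $Z$. Thus $r = \max_{d \in \Sph} r_{X,Y}(d)$ when $X \subset Y^\circ$.

We need an inequality of K\'os \cite{kos}, quoted as (1.1) in \cite{erdelyi}. If $f(t) = \sum_{j=1}^n a_j e^{\lambda_j t}$ with $a_j, \lambda_j \in \mathbb{C}$ and $\operatorname{Re} \lambda_j \geq 0$, then
\begin{equation}\label{eq:kos}
    |f(0)| \leq 10\, \frac{5n}{5n-1}\, n^2 \int_0^1 |f(t)|\, dt \leq 13 n^2 \int_0^1 |f(t)|\, dt.
\end{equation}

\begin{theorem}\label{thm:quotient}
    If $\operatorname{Re}\lambda(A) \leq 0$, then
    \begin{equation*}
        r \ \leq\ \sup_{x_0} \frac{T_M^*(x_0)}{T_N^*(x_0)} \ \leq\ \sup_{x_0} \frac{T_C^*(x_0)}{T_N^*(x_0)} \ \leq\ 14\, n^2\, r,
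    \end{equation*}
    where $x_0$ ranges over the states with $0 < T_N^*(x_0) < \infty$. For every $n$ there are systems for which the first supremum is at least $\big(n^2/4 - o(1)\big)\, r$ as $r \to \infty$.
\end{theorem}
\begin{proof}
    Write $p(t) := e^{-A^\top t} p$. For a compact convex set $S$, the set $\int_0^T e^{-At} S\, dt$ is compact and convex, with support function $\int_0^T h_S(p(t))\, dt$.

    We start with the upper bound, assuming $r < \infty$. Let $\kappa := 1 + 13 n^2 r \leq 14 n^2 r$ and $0 \leq s \leq T$. Choose $z \in Z$ attaining $h_Z(p(s))$, and let $f(t) := \ip{p(t)}{z}$. By symmetry $|f(t)| \leq h_Z(p(t))$. The matrix $A$ is a limit of complex diagonalizable matrices with spectrum in the closed left half-plane, so \eqref{eq:kos} applies to $f$. We rescale it to the interval $[s, s + (\kappa - 1)T] \subset [0, \kappa T]$ and get
    \begin{equation*}
        h_Z(p(s)) \leq \frac{1}{rT} \int_0^{\kappa T} h_Z(p(t))\, dt.
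    \end{equation*}
    Integrating over $s$ and using $X + Y \subset rZ$ gives $\int_0^T e^{-At} (X+Y)\, dt \subset \int_0^{\kappa T} e^{-At} Z\, dt$. So any state steered to $0$ nominally in time $T$ is steered to $0$ in time $\kappa T$ by a signal $z(t) \in Z$. The strategy $y(t) = z(t) - w(t)$ realizes this signal.

    For the lower bound, let $\kappa$ be any number larger than the first supremum. Given $p$ and $T$, let $-x_0$ maximize $\ip{p}{\cdot}$ on $\int_0^T e^{-At} (X+Y)\, dt$, so that $T_N^*(x_0) \leq T$. Let the adversary oppose $p(t)$ at each time $t$. Then $\frac{d}{dt} \ip{p(t)}{x(t)} \leq H(p(t))$, and some control reaches the origin by time $\kappa T$. Since $H \geq 0$,
    \begin{equation}\label{eq:necessary}
        \int_0^T h_{X+Y}(p(t))\, dt = \ip{p}{-x_0} \leq \int_0^{\kappa T} H(p(t))\, dt.
    \end{equation}
    Letting $T \to 0$ gives $h_{X+Y} \leq \kappa H$. This means that $\kappa^{-1}(X+Y) - X \subset Y$, so $r \leq \kappa$.

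    Finally, let $A$ be a nilpotent Jordan block with cyclic vector $b$. Take $Y = [-b, b]$ and $X = \theta Y$ with $0 < \theta < 1$, so that $r = (1+\theta)/(1-\theta)$. With $T = 1$, inequality \eqref{eq:necessary} says that $r \int_0^1 |f| \leq \int_0^\kappa |f|$ for all real polynomials $f$ of degree less than $n$. The Legendre kernel provides a polynomial $\varphi$ of degree less than $\lceil n/2 \rceil$ with $\int_0^1 \varphi^2 = 1$ and $\varphi(0) = \lceil n/2 \rceil$. The choice $f(t) = \varphi(t/\kappa)^2$ yields $\kappa \geq r \int_0^1 \varphi(t/\kappa)^2 dt$. Since $\kappa \geq r$, this integral tends to $\lceil n/2 \rceil^2$ as $r \to \infty$.
\end{proof}

In particular, quantitative resilience is positive exactly when $r$ is finite. The system can still be resiliently stabilizable when $r = +\infty$. For polytopes, the subspaces \eqref{eq:flag} then give the order of the reach time, just as the controllability indices do when there is no adversary.

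\begin{theorem}\label{thm:indices}
    Let $X$ and $Y$ be polytopes with $V_n = \{0\}$, and let $\pi_k$ be the orthogonal projection onto $V_{k-1} \cap V_k^\perp$. Then, near the origin,
    \begin{equation*}
        T_C^*(x_0) \asymp \sum_{k=1}^n \|\pi_k x_0\|^{1/k}.
    \end{equation*}
\end{theorem}
\begin{proof}
    For the lower bound we show by induction that, for $T \leq 1$, the projection of $W(T)$ onto $V_k$ has radius $O(T^{k+1})$. This is clear for $k = 0$. Let $x_0 \in W(T)$, and let $p \in K \cap V_k$ satisfy $A^\top p \in V_k$. Let the adversary oppose $p$ against a winning strategy. The state stays in $W(T)$ by Proposition~\ref{prop:W}, so
    \begin{equation*}
        \ip{p}{-x_0} \leq \int_0^T \ip{A^\top p}{x(t)}\, dt = O(T^{k+2}).
    \end{equation*}
    The same holds for $-p$, and finitely many such vectors span $V_{k+1}$. This completes the induction and gives $\|\pi_k x_0\| = O(T^k)$.

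    For the upper bound we rescale. For $s > 0$ let $\delta_s := \sum_k s^k \pi_k$. In the variable $\delta_s^{-1} x$ and the time $t/s$, the system has matrix $A_s := s \delta_s^{-1} A \delta_s$ and margin $H_s(q) := s H(\delta_s^{-1} q)$. Since $A^\top V_{k+1} \subset V_k$, we have $\pi_j A^\top \pi_k = 0$ for $j < k-1$. Hence $A_s$ converges as $s \to 0$ to a matrix $A_0$, with $A_0^\top = \sum_{k \geq 2} \pi_{k-1} A^\top \pi_k$. Let $K_0$ be the closed symmetric cone of all limits of sequences $\delta_{s_i} p_i$ with $p_i \in K$ and $s_i \to 0$.

    We claim that an $A_0^\top$-invariant subspace $U$ spanned by elements of $K_0$ is zero. Assume that $U \subset V_{k-1}$, and take $q = \lim \delta_{s_i} p_i$ in $K_0 \cap U$. The projections of $s_i^k p_i$ onto $V_k^\perp$ converge to $\pi_k q$. The projection of $K$ is closed, because $K$ is a finite union of polyhedral cones. So there is $p \in K$ with $p - \pi_k q \in V_k$, and in particular $p \in V_{k-1}$. If $k \geq 2$, then $A^\top p \in V_{k-2}$ and
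    \begin{equation*}
        \pi_{k-1} A^\top p = \pi_{k-1} A^\top \pi_k q = \pi_{k-1} A_0^\top q = 0,
    \end{equation*}
    because $A_0^\top q \in U \subset V_{k-1}$. Thus $A^\top p \in V_{k-1}$, which also holds trivially for $k = 1$. By \eqref{eq:flag} we get $p \in V_k$, so $\pi_k q = 0$ and $U \subset V_k$. By induction $U \subset V_n = \{0\}$.

    Lemma~\ref{lemma:ellipsoid}, applied to $A_0$ and $K_0 \cap \Sph$, now gives $Q \succ 0$ such that the forms $g_s(q) := \ip{q}{(A_s + I) Q q}$ satisfy $g_0 < 0$ on $K_0 \cap \Sph$. The function $H$ is piecewise linear and nonnegative, so $H \geq c \dist(\cdot, K)$ for some $c > 0$. Since $\|\delta_s\| \leq s$ for $s \leq 1$, it follows that $H_s \geq c \dist(\cdot, \delta_s K)$.

    There are then $\varepsilon, s_0 > 0$ such that $g_s(q) < H_s(q)$ whenever $0 < s \leq s_0$ and $0 < \ip{q}{Qq} \leq \varepsilon^2$. Otherwise we would find $q_i \in \Sph$ and positive $s_i, \varepsilon_i \to 0$ with $\varepsilon_i g_{s_i}(q_i) \geq c \dist(q_i, \delta_{s_i} K)$. A limit point $q$ would lie in $K_0 \cap \Sph$ and satisfy $g_0(q) \geq 0$, which is impossible.

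    Let $E := \{\xi : \|\xi\|_Q < \varepsilon\}$, and fix $\tau > 0$ with $e^{-\tau} \delta_2 E \subset E$. We apply Lemma~\ref{lemma:tube} to the rescaled system with $M = 1$, $z = 0$ and $\bar x = 0$. For $s \leq s_0$, it steers $\delta_s E$ into $\delta_{s/2} E$ in time $\tau s$. Iterating gives $\delta_s E \subset W(2\tau s)$. Finally, $x_0 \in \delta_s E$ when $s$ is a large enough constant times $\sum_k \|\pi_k x_0\|^{1/k}$.
\end{proof}

\section{Resilience on Average}\label{sec:average}

We return to arbitrary compact convex sets. If $-X \not\subset Y$ the state cannot be held at the origin, but it may still be confined to a bounded set.

Write again $p(t) := e^{-A^\top t} p$, and let $P$ be the subspace of vectors $p$ for which $p(t)$ is bounded on all of $\R$. On $P$ this flow is a dense one-parameter subgroup of a torus. For a continuous function $f$, Weyl's equidistribution theorem shows that the mean of $f(p(t))$ over an interval converges as the length of the interval grows. The convergence is uniform in $p \in P \cap \Sph$ and in the position of the interval. Such means describe the large reachable sets of oscillators \cite{fedorov}. We define
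\begin{equation*}
    \bar H(p) := \lim_{T \to \infty} \frac1T \int_0^T H(p(t))\, dt, \qquad p \in P.
\end{equation*}

\begin{theorem}\label{thm:average}
    The following are equivalent:
    \begin{enumerate}[(i)]
        \item there is a bounded set that can be reached from every $x_0$ against every $w$ known in advance,
        \item there is a bounded set $G$ such that, from every $x_0$, some strategy ensures $x(t) \in G$ for all large $t$,
        \item $\operatorname{Re} \lambda(A) \leq 0$ and $\bar H > 0$ on $P \setminus \{0\}$.
    \end{enumerate}
    Moreover, every target can be reached exactly, from every $x_0$ and against every $w$ known in advance, if and only if (iii) holds and all eigenvalues of $A$ are imaginary.
\end{theorem}

The last property is resilience as defined in \cite{integrators} for integrators.

\begin{proof}
    Clearly (ii) implies (i). Assume (i). Then $\operatorname{Re}\lambda(A) \leq 0$, as in Theorem~\ref{thm:main}. Suppose that $\bar H(p) \leq 0$ for a nonzero $p \in P$. We use a version of a lemma of Peres \cite{peres}. For $\varepsilon > 0$ the function $T \mapsto \int_0^T (H(p(t)) - \varepsilon)\, dt$ tends to $-\infty$, so it has a maximum on $\R^+$ at some $t_\varepsilon$. A limit point $q \neq 0$ of $p(t_\varepsilon)$ as $\varepsilon \to 0$ satisfies $\int_0^T H(q(t))\, dt \leq 0$ for all $T \geq 0$. By opposing $q(t)$ the adversary keeps $\ip{q(t)}{x(t)} \leq \ip{q}{x_0}$. As $q(t)$ is bounded, taking for $x_0$ a large multiple of $-q$ contradicts (i). So (iii) holds.

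    Now assume (iii). We first prove two estimates. For $j \in \{0,1\}$ let
    \begin{equation*}
        \Phi_j(p) := \int_{j\tau}^{(j+1)\tau} h_Y(p(t))\, dt - \int_0^\tau h_{-X}(p(t))\, dt.
    \end{equation*}
    Both functions $\Phi_j/\tau$ converge to $\bar H$ uniformly on $P \cap \Sph$, so we can fix $\tau$ such that $\Phi_j(p) \geq \|p\|$ on $P$. As $\Phi_j$ is Lipschitz, there is $L > 0$ with
    \begin{equation}\label{eq:Phi}
        \Phi_j(p) \geq \|p\| - L \dist(p, P) \qquad \text{for all } p \in \R^n.
    \end{equation}
    Let $p_k := p(k\tau)$. The second estimate is that, for $m$ large and all $p \in \R^n$,
    \begin{equation}\label{eq:blocks}
        L \sum_{k=0}^{m-1} \dist(p_k, P) \leq \frac12 \sum_{k=m}^{2m-1} \|p_k\|.
    \end{equation}
    It suffices to show that the ratio of the two sums tends to $0$ uniformly, separately on the stable and on the center subspace of $A^\top$. On the stable subspace this follows from $p_k = e^{A^\top m\tau} p_{k+m}$. On the center subspace let $J$ be the nilpotent part of $A^\top$, so that $P = \ker J$. Then $u(t) := e^{-Jt} p$ is a polynomial of degree less than $n$, with $\|p(t)\| \asymp \|u(t)\|$ and $\dist(p(t), P) \asymp \|\dot u(t)\|$. Let $\mu$ be the maximum of $\|u\|$ on $[0, 2m\tau]$. We rescale this interval to $[0,2]$ and use the equivalence of norms on polynomials of bounded degree. For large $m$ this gives
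    \begin{equation}\label{eq:polynomial}
        \sum_{k=0}^{m-1} \dist(p_k, P) = O(\mu), \qquad \sum_{k=0}^{m-1} \|p_k\| \asymp \sum_{k=m}^{2m-1} \|p_k\| \asymp m\mu,
    \end{equation}
    which proves \eqref{eq:blocks}.

    We can now build the strategy. Let $F := e^{-A\tau}$ and $x_k := x(k\tau)$. Then $F x_{k+1} = x_k + y_k + w_k$, where $w_k \in X_\tau := \int_0^\tau e^{-At} X\, dt$, and where the controller can choose any $y_k \in Y_\tau := \int_0^\tau e^{-At} Y\, dt$ at time $k\tau$. Let $E := B_L \cap P^\perp$, whose support function is $L \dist(\cdot, P)$. Inequality \eqref{eq:Phi} for $j = 1$ and inequality \eqref{eq:blocks} say that
    \begin{equation*}
        B_1 - X_\tau \subset F Y_\tau + E \qquad \text{and} \qquad \sum_{k=0}^{m-1} F^k E \subset \sum_{k=m}^{2m-1} F^k B_{1/2}.
    \end{equation*}
    By the first inclusion, after observing $w_k$ and selecting any $z_k \in B_1$, the controller can choose $y_{k+1}$ so that $w_k + F y_{k+1} = z_k + e_k$ with $e_k \in E$. With $y_0$ arbitrary, the sequence $\xi_k := x_k + y_k$ then satisfies $F \xi_{k+1} = \xi_k + z_k + e_k$.

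    We take $z_k = z_k' + z_k''$ with both terms in $B_{1/2}$. The finitely supported sequence $z'$ is chosen so that $\xi_0 + \sum_k F^k z_k' = 0$, which is possible because the set \eqref{eq:exhaust} is $\R^n$. By the second inclusion, the values of $z''$ in each block of $m$ steps can cancel the errors $e_k$ of the previous block. Once $z'$ has ended, $\xi_k$ contains only contributions from the last two blocks. It is then bounded independently of $x_0$ and $w$, and so is $x(t)$. This proves (ii).

    For the last statement, assume (iii) and that all eigenvalues are imaginary. Let $x_1$ be a target and $T = m\tau$. By \eqref{eq:Phi} and \eqref{eq:polynomial}, for large $m$ and all $p$,
    \begin{equation*}
        \int_0^T H(p(t))\, dt = \sum_{k=0}^{m-1} \Phi_0(p_k) \geq \ip{p(T)}{x_1} - \ip{p}{x_0}.
    \end{equation*}
    Hence $e^{-AT} x_1 - x_0 - \int_0^T e^{-At} w(t)\, dt$ lies in $\int_0^T e^{-At} Y\, dt$ for every $w$, and $x_1$ is reachable. Conversely, exact reachability implies (i). It also excludes eigenvalues with negative real part, since the corresponding mode stays bounded.
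\end{proof}

\section{Illustration}\label{sec:example}

In this section subscripts denote coordinates. Our first example has all its inputs in $[-1,1]$ and one lost actuator $\omega$:
\begin{equation*}
    \dot x_1 = x_3 + y_1 + \omega, \qquad \dot x_2 = x_3 + y_2 + \omega, \qquad \dot x_3 = y_3.
\end{equation*}
Here $Z = \{0\}^2 \times [-1,1]$, and the system $\dot x \in Ax + Z$ cannot change $x_1 - x_2$. Theorem~4 of \cite{automatica} would thus declare the system not resiliently stabilizable. However,
\begin{equation*}
    K = \{p : p_1 p_2 \geq 0,\ p_3 = 0\} \qquad \text{and} \qquad A^\top p = (0, 0, p_1 + p_2),
\end{equation*}
so $V_1 = \R^2 \times \{0\}$ and $V_2 = \{0\}$, and Corollary~\ref{cor:symmetric} says that it is. This can be checked by hand. First ignore $\omega$ and play $y_1 = -y_2 = \pm 1$ until $x_1 = x_2$. Then play $y_1 = y_2 = -\omega$, and steer the double integrator $(x_1, x_3)$ to the origin with $y_3$. By Theorem~\ref{thm:indices}, $T_C^*(x) \asymp |x_1|^{1/2} + |x_2|^{1/2} + |x_3|$ near the origin.

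The second example shows why cones replace Brammer's eigenvectors. Let $Y = [-2, 0]^2$, let $X$ be the segment from $(1,0)$ to $(0,1)$, and let
\begin{equation*}
    A_\pm := \begin{pmatrix} -2 & \pm 1 \\ \pm 1 & -2 \end{pmatrix}.
\end{equation*}
The two matrices have the same spectrum and the same eigenvectors. The contact normals form the two nonnegative half-axes, so no eigenvector is a contact normal. The only contact cone that could be invariant is the nonnegative quadrant, and it is invariant for $A_-$ but not for $A_+$. The system is therefore resiliently stabilizable for $A_+$ only.

Next, take the double integrator $Ax = (x_2, 0)$, with $Y$ the unit disc and $X = [-1,1] \times \{0\}$. Now $Z = \{0\}$, so the denominator of the Maximax Minimax Quotient vanishes in every direction. Yet $K = \R \times \{0\}$ and $V_2 = \{0\}$, so the system is resiliently stabilizable.

With the same matrix, let $X$ be the unit disc and define $Y$ by $h_Y(p) = \|p\| \big(1 + \delta e^{-\|p\|^2/p_2^2}\big)$. For small $\delta \in (0, 1/2)$ this is the support function of a smooth convex body. The set $K$ is unchanged, so (a), (b) and (c) hold. Apply Lemma~\ref{lemma:evasion} with $S = \{(\pm 1, \pm 2^{-k})\}$, $c = 2^k$ and $\eta = e^{-4^k}$. If $k \geq 3$ and $\|x\| \geq e^{-3 \cdot 2^k}$, the adversary can keep
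\begin{equation*}
    \|x\| \geq \tfrac14 \big( 2^{-k} e^{-4 \cdot 2^k} - e^{-4^k} \big) \geq e^{-3 \cdot 2^{k+1}}
\end{equation*}
during one unit of time. By iterating, it avoids the origin forever. Smoothness thus cannot replace semialgebraicity in Theorem~\ref{thm:main}.

Finally, take the harmonic oscillator $Ax = (x_2, -x_1)$. By Cauchy's formula, condition (iii) of Theorem~\ref{thm:average} says that the perimeter of $Y$ exceeds that of $X$. The hexagon with vertices $(\pm 1, \pm 2)$ and $(\pm 3, 0)$ used in \cite{maximax} has perimeter $4 + 8\sqrt2$. It therefore withstands every segment $X$ of length less than $2 + 4\sqrt2 \approx 7.66$, in any position, although its own diameter is only $6$.

\section{Conclusion}

The Contact Cone Theorem extends the criteria of Kalman and Brammer to linear systems with an adversary, and it corrects the earlier characterization of resilient stabilizability. For symmetric input sets it is a finite rank test, and the Maximax Minimax Quotient determines quantitative resilience up to a factor of order $n^2$ that does not depend on the drift. When the adversary cannot be canceled, the mean of the margin along bounded adjoint trajectories decides whether the state can be confined.

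Two questions remain open. For nonsymmetric polytopes we do not have a finite algorithm for condition (c). We also do not know the analogue of Theorem~\ref{thm:indices} for curved input sets, where the order of contact should enter the exponents.

\end{document}
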